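# A LINEAR-QUADRATIC PROBLEM WITH CAPUTO DERIVATIVE AND A NONCONVEX CONTROL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear-quadratic problem of Idczak and Walczak for every order $\alpha\in(0,1]$, with $v=D^{1-\alpha}_{a+}u$ constrained to an arbitrary nonempty closed set $M$. The maximum principle remains necessary and sufficient. For almost every square integrable target, in the sense of prevalence, a solution exists, its input $Bv$ is unique and has bounded variation, and a conditional gradient method converges linearly. If in addition $M$ is discrete, some optimal $v$ has finitely many switchings. The same holds for almost every target of Hölder class $s$ if $s<\frac12$, and for all $s<1$ if $M$ is discrete or a product of subsets of the line. Existence alone is prevalent for every $s<1$ and every closed $M$. If $B$ is injective and $M$ is not convex, existence fails on a nonempty open set of Lipschitz targets.

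**Keywords:** Caputo derivative, linear-quadratic problem, nonconvex control set, maximum principle, prevalence, chattering.

**Mathematics Subject Classification:** 26A33, 49J30, 49K15, 49N10, 60G30.

## 1. INTRODUCTION

The subject of this paper is the control system

$$ {}^CD^\alpha_{a+}x(t)=Ax(t)+Bu(t),\quad t\in[a,b]\text{ a.e.},\qquad x(a)=0, \tag{1.1}$$

with the cost

$$J=\tfrac12|x(b)-c|^2+\tfrac12\|x-y\|_{L^2}^2+\tfrac12\|D^{1-\alpha}_{a+}u\|_{L^2}^2. \tag{1.2}$$

Here $\alpha\in(0,1]$, $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The pair $d=(c,y)$, an element of $\mathcal H=\mathbb R^n\times L^2([a,b],\mathbb R^n)$, is called the *target*. The admissible controls are $u=I^{1-\alpha}_{a+}v$, where

$$v\in L^2_M=\{v\in L^2([a,b],\mathbb R^m):\ v(t)\in M\text{ a.e.}\}.$$

We write $J=J(v)$ and also refer to $v$ as the control.

Idczak and Walczak [12, Theorems 7.2 and 8.2] proved that the problem has a unique solution if $M$ is closed and convex. For $\alpha\in(\frac12,1)$ they characterized it by a maximum principle. We assume throughout only that **$M\subset\mathbb R^m$ is nonempty and closed**. A solution may then fail to exist, as it does for $n=m=1$, $A=0$, $B=1$, $M=\{-1,1\}$, $d=0$. Our aim is to show that nonexistence, and even unbounded variation of $Bv$, is exceptional for rough targets.

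Let $X_s=\mathbb R^n\times C^{0,s}([a,b],\mathbb R^n)$ for $0\le s\le1$, with $C^{0,0}=C$. We call $M$ *discrete* if it has no accumulation points, and a *product* if $M=M_1\times\dots\times M_m$ with $M_i\subset\mathbb R$. Products include mixed-integer boxes and all sets with $m=1$. "Almost every" refers to prevalence, defined in Section 2. We prove the following for all $\alpha\in(0,1]$, $A$ and $B$.

1. For every target, the maximum principle is necessary and sufficient for optimality (Theorem 3.2).
2. A solution exists for almost every target in $\mathcal H$ and in each $X_s$ with $s<1$ (Theorem 6.1).
3. For almost every target in $\mathcal H$ and in each $X_s$ with $s<\frac12$, the optimal input $Bv_*$ has bounded variation, and $\|Bv-Bv_*\|_{L^1}^2\le C(J(v)-J(v_*))$ on $L^2_M$. If $M$ is discrete or a product, this holds for all $s<1$. For discrete $M$ it yields an optimal control with finitely many switchings (Theorem 8.4, the main result).
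4. If $B$ is injective and $M$ is not convex, there is no solution for a nonempty open set of targets in $X_1$ (Theorem 6.2). Thus the bound $s<1$ is sharp.

Sections 2–4 contain the deterministic part of the argument. Gaussian targets are introduced in Section 5, and existence is treated in Section 6. Sections 7 and 8 prove the main result. Section 9 gives a linearly convergent method for the targets in item 3.

Necessary conditions for fractional problems with general control sets were obtained by Lin and Yong [15] and by Bergounioux and Bourdin [3]. The existence theorem in [3] assumes convexity. Han, Lin and Yong [10] constructed causal feedbacks for unconstrained singular linear-quadratic problems. Item 1 follows from a standard duality argument, used for instance in multi-bang control [8], and we regard it as preparation.

Existence without convexity after a perturbation of the cost goes back at least to Bidaut [5]. Results in the sense of Baire category are surveyed by Zaslavski [21]. Domínguez Corella and Wachsmuth [9] obtained bang-bang minimizers for a residual set of linear perturbations in $L^\infty$, and Bressan and Staicu [7] selected extremal trajectories at random. These results do not bound the variation of the control. Kunisch and Walter [14] derived linear convergence of conditional gradient methods from a quadratic growth condition, which they take as a hypothesis. We know of no earlier result that gives item 3, even for $\alpha=1$.

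The key step is Theorem 8.3: for suitable Gaussian targets, the law of the optimal tracking error is absolutely continuous with respect to the law of the target. Gaussian changes of variables of this kind are due to Ramer [18] and were applied to boundary value problems with smooth nonlinearities by Nualart and Pardoux [17]. Here the nonlinearity is discontinuous and vector valued, and the new ingredient is the uniform integrability of the Jacobians, proved in Section 7. We also use Berman's idea of local nondeterminism [4]. The counting argument of Lemma 8.1 is in the spirit of the restriction theorems of [1].

## 2. PRELIMINARIES

The letter $C$ denotes constants that may change from line to line. By $AC^i$ we mean the absolutely continuous functions with derivative in $L^i$. Standard facts on convex functions and measurable selections are taken from [19].

For $x\in AC^2$ we have ${}^CD^\alpha_{a+}x=I^{1-\alpha}_{a+}x'$. As $I^{1-\alpha}_{a+}$ is injective, (1.1) is equivalent to $x'=AI^\alpha_{a+}x'+Bv$, $x(a)=0$. The Neumann series gives the unique solution $x=SBv$, where

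$$Sf(t)=\int_a^tE(t-\tau)f(\tau)\,d\tau,\qquad E(t)=\sum_{k\ge0}\frac{A^kt^{k\alpha}}{\Gamma(k\alpha+1)}.$$

The function $E$ is absolutely continuous on $[0,b-a]$ and smooth for $t>0$, and $E(0)=\mathrm{Id}$. Hence

$$(Sf)'=f+E'*f,\qquad (S^*\varphi)'(t)=-\varphi(t)-\int_0^{b-t}E'(\tau)^T\varphi(t+\tau)\,d\tau. \tag{2.1}$$

Define $T:L^2\to\mathcal H$ by $Tf=(Sf(b),Sf)$, so that $J(v)=\frac12\|d-TBv\|^2+\frac12\|v\|^2$. The operator $T$ is compact and injective, and it is bounded from $L^\infty$ to $X_1$. We have $Tf=\int_a^bT_tf(t)\,dt$, where

$$T_t\theta=\big(E(b-t)\theta,\ \mathbf 1_{(t,b]}E(\cdot-t)\theta\big),\qquad\theta\in\mathbb R^n.$$

Each $T_t$ is injective, and $t\mapsto T_t$ is continuous. For $z=(\zeta,\varphi)\in\mathcal H$,

$$T^*z(t)=T_t^*z=E(b-t)^T\zeta+S^*\varphi(t).$$

In particular, $T^*$ is bounded from $\mathcal H$ to $AC^1$.

If $g$ is smooth and vanishes at $b$ with all its derivatives, put $Rg=-g'+A^TI^\alpha_{b-}g'$. Since $S^*=\sum_k(A^T)^kI_{b-}^{k\alpha+1}$, we have

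$$S^*Rg=g,\qquad (Rg)'=R(g'). \tag{2.2}$$

Let $\mathcal P$ be the span of the functions $(b-t)^{k\alpha}$ and $(b-t)^{k\alpha+1}$, $k\ge0$, whose exponents are less than $2$. It is finite dimensional and contains the affine functions.

**Lemma 2.1.** *Let $0<s\le1$, $z\in X_s$ and $|\theta|=1$. Then $\theta\cdot T^*z=\pi+g$, where $\pi\in\mathcal P$ and $\|\pi\|_\infty+\|g\|_{C^{1,s}}\le C\|z\|_{X_s}$. For each $\pi\in\mathcal P$, the interval $[a,b]$ splits into at most $\dim\mathcal P$ intervals on which $\pi$ is convex or concave.*

*Proof.* Write $T^*z=T^*(\zeta,\varphi(b))+S^*(\varphi-\varphi(b))$. The first term is a series in the powers $(b-t)^{k\alpha}$, $(b-t)^{k\alpha+1}$, and those with exponent at least $2$ sum to a $C^2$ function. The function $\varphi-\varphi(b)$, extended by zero beyond $b$, is of class $C^{0,s}$. So the second term is in $C^{1,s}$ by (2.1). Finally, a nontrivial combination of $j$ distinct powers has at most $j-1$ positive zeros. We apply this to $\pi''$. □

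For $q\in\mathbb R^n$ put

$$\psi(q)=\max_{w\in M}\big(q\cdot Bw-\tfrac12|w|^2\big),$$

and let $\Pi(q)$ be the set of maximizers, that is, of the points of $M$ nearest to $B^Tq$. The map $\Pi$ has nonempty compact values and a closed graph, and $|w|\le C(1+|q|)$ for $w\in\Pi(q)$. The function $\psi$ is convex, with $\partial\psi(q)=\operatorname{conv}B\Pi(q)$. We set

$$\operatorname{gap}(q,w)=\psi(q)-q\cdot Bw+\tfrac12|w|^2,\qquad \operatorname{osc}(q,r)=\operatorname{diam}\bigcup_{|q'-q|\le r}\partial\psi(q').$$

For $w\in M$ the gap is nonnegative and vanishes exactly when $w\in\Pi(q)$. We write $\psi_\epsilon=\psi*\rho_\epsilon$, where $\rho_\epsilon$ is a standard mollifier supported in the ball of radius $\epsilon$.

A Borel subset $G$ of a Banach space $X$ is *prevalent* [11] if there is a compactly supported probability measure $\mu$ on $X$ such that $\mu(G-d_0)=1$ for every $d_0\in X$. Prevalent sets are dense. In finite dimensions they are the sets of full Lebesgue measure. A property holds for *almost every* element of $X$ if it holds on a prevalent set.

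## 3. MAXIMUM PRINCIPLE

Define

$$\Phi(z)=\int_a^b\psi(T^*z(t))\,dt,\qquad\Lambda(z)=\langle z,d\rangle-\tfrac12\|z\|^2-\Phi(z).$$

Expanding the square, we find for all $v\in L^2_M$ and $z\in\mathcal H$ that

$$J(v)=\Lambda(z)+\tfrac12\|d-TBv-z\|^2+\int_a^b\operatorname{gap}(T^*z(t),v(t))\,dt. \tag{3.1}$$

The functional $\Phi$ is convex and continuous. Thus $\Lambda$ has a unique maximizer $z_d=(\mathrm{Id}+\partial\Phi)^{-1}d$, and $d\mapsto z_d$ is $1$-Lipschitz. Put $p_d=T^*z_d$. The point $z_d$ is characterized by the existence of a function $f_d$ such that

$$z_d+Tf_d=d,\qquad f_d(t)\in\operatorname{conv}B\Pi(p_d(t))\ \text{ a.e.} \tag{3.2}$$

This function is unique and bounded.

**Lemma 3.1.** *The infimum $J_*$ of $J$ on $L^2_M$ equals $\Lambda(z_d)$. A control $v$ is optimal if and only if $Bv=f_d$ and $v(t)\in\Pi(p_d(t))$ a.e.*

*Proof.* By (3.1), $J_*\ge\Lambda(z_d)$. Aumann's theorem [2] says that a bounded measurable map with compact values in $\mathbb R^n$ has the same integral as its convex hull. Hence there are measurable selections $v_k$ of $\Pi(p_d(\cdot))$ such that $Bv_k$ and $f_d$ have equal integrals over each of the $k$ equal parts of $[a,b]$. Then $Bv_k\rightharpoonup f_d$, so $TBv_k\to d-z_d$, and (3.1) gives $J(v_k)\to\Lambda(z_d)$. The second assertion follows from (3.1) with $z=z_d$. □

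**Theorem 3.2.** *Let $v\in L^2_M$, let $x$ be its trajectory, and let*

$$p(t)=E(b-t)^T(c-x(b))+\int_t^bE(\tau-t)^T(y(\tau)-x(\tau))\,d\tau.$$

*Then $v$ is optimal if and only if*

$$p(t)\cdot Bv(t)-\tfrac12|v(t)|^2=\max_{w\in M}\big(p(t)\cdot Bw-\tfrac12|w|^2\big)\quad\text{a.e.} \tag{3.3}$$

*Proof.* We have $p=T^*z$ with $z=d-TBv$. If $v$ is optimal, Lemma 3.1 gives $z=z_d$ and (3.3). If (3.3) holds, then (3.1) gives $J(v)=\Lambda(z)\le J_*$. □

For convex $M$, condition (3.3) says that $v(t)$ minimizes $w\mapsto(v(t)-B^Tp(t))\cdot w$ on $M$. This is the condition of [12, Theorem 8.2].

## 4. REGULAR AND STABLE TARGETS

A target $d$ is *regular* if $\psi$ is differentiable at $p_d(t)$ for a.e. $t$. Let $\mathcal Z$ be the set of $z\in\mathcal H$ for which $p=T^*z$ satisfies, with some $K>0$,

$$\int_a^b(1+|p'(t)|)\operatorname{osc}(p(t),r)\,dt\le Kr\quad\text{for all }r>0. \tag{4.1}$$

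A target $d$ is *stable* if $z_d\in\mathcal Z$. Stable targets are regular. If $M$ is convex, then $\nabla\psi$ is Lipschitz and every target is stable.

The function $\operatorname{osc}$ is upper semicontinuous and locally bounded. By Fatou's lemma, the integral in (4.1) is upper semicontinuous in $z$ for each $r\ge0$. Therefore the regular targets form a $G_\delta$ set. The set $\mathcal Z$ and the set of stable targets are Borel, since it suffices to test rational $r$.

**Theorem 4.1.** *If $d$ is regular, then the optimal controls are exactly the measurable selections of $\Pi(p_d(\cdot))$, and $Bv_k\to f_d$ in $L^1$ for every minimizing sequence $(v_k)$. If $d$ is stable, then $f_d$ agrees a.e. with a function of bounded variation, and*

$$\|Bv-f_d\|_{L^1}^2\le4K\,(J(v)-J_*),\qquad v\in L^2_M. \tag{4.2}$$

*If $d$ is stable and $M$ is discrete, then some optimal control is a step function with finitely many jumps.*

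*Proof.* For regular $d$ we have $B\Pi(p_d(t))=\{f_d(t)\}$ a.e., so the description of optimal controls follows from Lemma 3.1.

Let $w\in M$, $f\in\partial\psi(q)$ and $|\theta|=1$. Then

$$\psi(q)-\operatorname{gap}(q,w)+r\theta\cdot Bw\le\psi(q+r\theta)\le\psi(q)+r\theta\cdot f+r\operatorname{osc}(q,r).$$

Thus $|Bw-f|\le r^{-1}\operatorname{gap}(q,w)+\operatorname{osc}(q,r)$. By (3.1),

$$\|Bv-f_d\|_{L^1}\le\frac{J(v)-J_*}r+\int_a^b\operatorname{osc}(p_d(t),r)\,dt.$$

For regular $d$ the last integral tends to $0$ with $r$, which proves the convergence of minimizing sequences. For stable $d$ we minimize over $r$ and get (4.2).

Next, $|\nabla^2\psi_r(q)|\le Cr^{-1}\operatorname{osc}(q,r)$ and $|\nabla\psi_r(q)-f|\le\operatorname{osc}(q,r)$. By (4.1), the functions $\nabla\psi_r\circ p_d$ have variation at most $CK$ and tend to $f_d$ in $L^1$ as $r\to0$. So $f_d$ has bounded variation.

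If $M$ is discrete, then $f_d$ takes finitely many values and is therefore a step function. For each value $f$ choose $w(f)\in M$ of least norm with $Bw(f)=f$. Then $w(f_d(t))\in\Pi(p_d(t))$ a.e. □

## 5. GAUSSIAN TARGETS

Fix $H\in[\frac12,1)$, $\sigma>0$ and $d_0\in\mathcal H$. With independent standard Gaussian vectors $\xi_{-1},\xi_0,\xi_1,\dots$ in $\mathbb R^n$, put

$$\xi=\Big(\xi_{-1},\ \sum_{j\ge0}(1+j)^{-H-1/2}\,\xi_j\cos\frac{\pi j(t-a)}{b-a}\Big).$$

Let $\gamma$ be the law of $d_0+\sigma\xi$. Expectations of functions on $\mathcal H$ are taken with respect to $\gamma$. Constants may depend on $H$ and $\sigma$.

The increments of the series have variance at most $C|t-t'|^{2H}$. By Kolmogorov's criterion, $\|\xi\|_{X_s}$ has all moments if $s<H$. The embeddings between different Hölder spaces are compact, so the law of $\sigma\xi$ gives positive mass to a compact subset of $X_s$. Conditioning on that subset gives the following criterion.

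**(P)** *Let $X=\mathcal H$, or $X=X_s$ with $s<H$. If a Borel set $G\subset\mathcal H$ satisfies $\gamma(G)=1$ for every $d_0\in X$, then $G\cap X$ is prevalent in $X$.*

Let $\mathcal V$ be the Cameron–Martin space of $\gamma$ (see [6]). The variance of a continuous linear functional is the square of its norm on $\mathcal V$. As $H+\frac12<\frac32$, the description of Sobolev spaces by cosine series gives $\mathcal V=\mathbb R^n\times W^{H+1/2,2}$ with equivalent norms. For these spaces and their interpolation see [16].

Let $\mathcal H_N$ be the product of $\mathbb R^n$ and the space of cosine polynomials of degree at most $N$. The orthogonal projection $Q_N$ onto $\mathcal H_N$ is the same in $\mathcal H$ and in $\mathcal V$. Under $\gamma$, the vector $Q_Nz$ is independent of $z-Q_Nz$ and has density proportional to $\exp(-\frac12\|Q_N(z-d_0)\|_{\mathcal V}^2)$.

Given $a<t_1<\dots<t_k<t_{k+1}=b$, put $\delta_0=1$ and $\delta_l=t_{l+1}-t_l$ for $1\le l\le k$. Let $\mathcal D$ be the diagonal operator on $(\mathbb R^n)^{k+1}$ that multiplies the block with index $l$ by $\delta_l$. For $z=(\zeta,\varphi)$ define $Wz=\omega=(\omega_0,\dots,\omega_k)$ by

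$$\omega_0=\zeta,\qquad\omega_l=S^*\varphi(t_l)-S^*\varphi(t_{l+1}).$$

Then

$$T^*z(t_i)=\ell_i\omega:=E(b-t_i)^T\omega_0+\omega_i+\dots+\omega_k. \tag{5.1}$$

**Lemma 5.1.** *There are $C,\sigma_0>0$, independent of $k$ and of the points $t_i$, such that $WW^*\le C\mathcal D$ and the covariance of $Wz$ under $\gamma$ is at least $\sigma_0^2\mathcal D^{2+2H}$.*

*Proof.* By the Cauchy–Schwarz inequality and (2.1),

$$\sum_{l=0}^k|\omega_l|^2/\delta_l\le|\zeta|^2+\|(S^*\varphi)'\|^2_{L^2}\le C\|z\|^2.$$

This is the first bound.

Take a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a given $\omega$ put

$$g(t)=\sum_{l=1}^k\omega_l\,\chi\Big(\frac{t-t_l}{\delta_l}\Big),\qquad h=(\omega_0,Rg).$$

By (2.2), $Wh=\omega$. The derivatives of the summands of $g$ are supported in nonoverlapping intervals, so $\|Rg\|^2_{W^{i,2}}\le C\sum_{l\ge1}|\omega_l|^2\delta_l^{-1-2i}$ for $i=1,2$. Interpolation gives $\|h\|_{\mathcal V}^2\le C\,\omega\cdot\mathcal D^{-2-2H}\omega$. For $\eta\ne0$, take $\omega=\mathcal D^{2+2H}\eta$. Then

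$$\operatorname{Var}(\eta\cdot Wz)\ge\frac{(\eta\cdot Wh)^2}{\|h\|_{\mathcal V}^2}\ge C^{-1}\eta\cdot\mathcal D^{2+2H}\eta.\qquad\square$$

The law of $Wz$ is thus a mixture of translates of $N(0,\sigma_0^2\mathcal D^{2+2H})$. In proving upper bounds for expectations we may therefore assume:

**(I)** *The scalar coordinates of $\omega$ are independent Gaussian variables with arbitrary means, and those of $\omega_l$ have standard deviation $\sigma_0\delta_l^{1+H}$.*

For $1\le i<j$, the block $\omega_i$ does not occur in $\ell_j\omega$. Integrating successively in $\omega_1,\dots,\omega_k$, we obtain for Borel functions $F_i\ge0$

$$\mathbb E\prod_{i=1}^kF_i(T^*z(t_i))\le\prod_{i=1}^k\sup_{q\in\mathbb R^n}\mathbb E\,F_i(q+\sigma_0\delta_i^{1+H}\xi_0). \tag{5.2}$$

A *Lipschitz hypersurface* is the graph, in some orthonormal coordinates, of a Lipschitz function on $\mathbb R^{n-1}$. For $n=1$ it is a point.

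**Lemma 5.2.** *Let $\Sigma$ be a Lipschitz hypersurface, $\mathcal N$ a nonempty finite set of continuous functions $[a,b]\to\mathbb R^n$, and $r>0$. Put*

$$\vartheta(z)=\max_{g\in\mathcal N}\big|\{t:\operatorname{dist}(T^*z(t)-g(t),\Sigma)\le r\}\big|.$$

*Then $(\mathbb E\vartheta^k)^{1/k}\le C_k\,r^{1/(1+H)}\log(2\#\mathcal N)$ for every $k\ge1$, with $C_k$ independent of $r$ and $\mathcal N$.*

*Proof.* Let $\vartheta_g$ be the measure corresponding to one function $g$. The $r$-neighbourhood of $\Sigma$ meets each vertical line in a set of length at most $Cr$. By (5.2),

$$\mathbb E\vartheta_g^k\le k!\Big(\int_0^\infty\min\{1,Cr\delta^{-1-H}\}\,d\delta\Big)^k\le k!\,(Cr^{1/(1+H)})^k.$$

Summing the exponential series and then summing over $g$, we get $\mathbb E\exp(C^{-1}r^{-1/(1+H)}\vartheta)\le2\#\mathcal N$. This implies the assertion. □

**Lemma 5.3.** $\gamma(\mathcal Z)=1$.

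*Proof.* For a convex function $F$ on a Euclidean space with orthonormal basis $e_1,\dots,e_j$, and for $r'=2\sqrt j\,r$,

$$\operatorname{diam}\bigcup_{|\eta'-\eta|\le r}\partial F(\eta')\le\frac2r\sum_i\big(F(\eta+r'e_i)+F(\eta-r'e_i)-2F(\eta)\big). \tag{5.3}$$

Indeed, after subtracting an affine function we have $F\ge F(\eta)=0$. The sum then bounds $F$ on the convex hull of the points $\eta\pm r'e_i$, which contains the ball of radius $2r$ about $\eta$. So each subgradient in question has norm at most the sum divided by $r$.

By compactness, there is $N$ with $\|Q_NT_t\theta\|\ge C^{-1}|\theta|$ for all $t$ and $\theta$. Fix $z^\perp$ orthogonal to $\mathcal H_N$. For $\eta\in\mathcal H_N$ put $p=T^*(\eta+z^\perp)$ and $F_t(\eta)=\psi(p(t))$. There is $g\in L^1$, independent of $\eta$, with $1+|p'|\le(1+\|\eta\|)g$.

We have $\partial F_t(\eta)=Q_NT_t\,\partial\psi(p(t))$, and the image of the $r$-ball of $\mathcal H_N$ under $T_t^*$ contains the $r/C$-ball of $\mathbb R^n$. Hence $\operatorname{osc}(p(t),r/C)$ is at most $C$ times the left side of (5.3) for $F_t$.

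Multiply by $g(t)$ and integrate. On the right appear the second differences of the convex function $\int_a^bg(t)F_t\,dt$. By Alexandrov's theorem they are $O(r^2)$ at almost every $\eta$. This gives (4.1) for small $r$. For the other $r$ it follows from $\operatorname{osc}(q,r)\le C(1+|q|+r)$. Fubini's theorem completes the proof. □

Lemma 5.3 does not yet say that almost every target is stable, because the map $d\mapsto z_d$ could send a set of positive measure into a null set. This possibility is addressed in Theorem 8.3.

## 6. EXISTENCE OF A SOLUTION TO (1.1)–(1.2)

**Theorem 6.1.** *For every $H\in[\frac12,1)$, $\sigma>0$ and $d_0\in\mathcal H$, $\gamma$-almost every target is regular. The regular targets are prevalent and residual in $\mathcal H$ and in every $X_s$ with $0\le s<1$. For each of them problem (1.1)–(1.2) has a solution.*

*Proof.* The points where a convex function on $\mathbb R^n$ is not differentiable are covered by countably many Lipschitz hypersurfaces [20]. Fix one such hypersurface $\Sigma$ for $\psi$, and fix $L\in\mathbb N$.

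For $r\le1$, a bounded subset of $C^{1,1}[a,b]$ has an $r$-net in the uniform norm with at most $\exp(Cr^{-1/2})$ elements [13]. By Lemma 2.1 the same is true of $\{T^*Tf:\|f\|_\infty\le L\}$. Since $p_d=T^*d-T^*Tf_d$, Lemma 5.2 gives

$$\int_{\{\|f_d\|_\infty\le L\}}\big|\{t:p_d(t)\in\Sigma\}\big|\,d\gamma\le Cr^{\frac1{1+H}-\frac12}.$$

As $H<1$, the right side tends to $0$ with $r$. Taking all $\Sigma$ and $L$ proves the first assertion. Prevalence follows from (P) with $H>s$. A prevalent $G_\delta$ set is residual, and existence follows from Theorem 4.1. □

**Theorem 6.2.** *Let $B$ be injective and $M$ nonconvex. Then there is a nonempty open subset of $\mathbb R^n\times AC^1$ consisting of targets for which no solution exists. Its intersection with $X_1$ is nonempty and open in $X_1$.*

*Proof.* By the Bunt–Motzkin theorem, some point of $\mathbb R^m$ has two distinct nearest points $w_1,w_2$ in $M$. This point can be written as $B^T\bar q$. Then $\bar f=\frac12B(w_1+w_2)$ belongs to $\partial\psi(\bar q)$ but not to $B\Pi(\bar q)$.

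Take a smooth $p^0$, compactly supported in $(a,b)$ and equal to $\bar q$ on a compact interval $I\subset(a,b)$ of positive length. Take a measurable selection $f^0$ of $\partial\psi(p^0(\cdot))$ equal to $\bar f$ on $I$. By (2.2) and (3.2), the target $d^0=(0,Rp^0)+Tf^0$ satisfies $p_{d^0}=p^0$ and $f_{d^0}=f^0$.

Suppose that $d^k\to d^0$ in $\mathbb R^n\times AC^1$ and that a solution exists for each $d^k$. Put

$$f_k=f_{d^k}-f^0,\qquad p_k=p_{d^k}-p^0,\qquad(\zeta_k,\varphi_k)=z_{d^k}-z_{d^0}.$$

Then $(\zeta_k,\varphi_k)\to0$ in $\mathcal H$, $p_k\to0$ uniformly, and $(f_k)$ is bounded in $L^\infty$. By Lemma 3.1, $f_{d^k}(t)\in B\Pi(p_{d^k}(t))$ a.e. As $\Pi$ is upper semicontinuous, there is $\delta>0$ such that

$$|f_k|\ge\delta\quad\text{a.e. on }I\text{ for large }k. \tag{6.1}$$

Since $Tf_k\to0$ and $T$ is injective, $f_k\rightharpoonup0$ in $L^2$. Convolution with $E'$ is compact on $L^2[a,b]$. Hence (2.1) and (3.2) show that $\varphi_k\to0$ uniformly and $\varphi_k'+f_k\to0$ in $L^1$. It follows that $p_k'\to0$ uniformly on $I$. Moreover, on $I$,

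$$p_k''(t)=E''(b-t)^T\zeta_k+E'(b-t)^T\varphi_k(b)-\varphi_k'(t)-\int_0^{b-t}E'(\tau)^T\varphi_k'(t+\tau)\,d\tau.$$

Using compactness once more, we get $p_k''-f_k\to0$ in $L^1(I)$.

The map $\partial\psi$ is monotone, and $f^0,p^0$ are constant on $I$. So $(f_k(t)-f_k(t'))\cdot(p_k(t)-p_k(t'))\ge0$ for $t,t'\in I$ outside a null set. Let $\chi\ge0$ be a nonzero smooth function supported in the interior of $I$, and let $\partial_\tau$ denote the difference quotient with step $\tau$. For small $\tau$,

$$0\le\int\chi\,\partial_\tau f_k\cdot\partial_\tau p_k=-\int f_k\cdot\partial_{-\tau}(\chi\,\partial_\tau p_k).$$

Letting $\tau\to0$ gives $\int f_k\cdot(\chi p_k')'\le0$. Hence $\int\chi|f_k|^2\to0$, contrary to (6.1).

Thus no target in some neighbourhood of $d^0$ admits a solution. The last assertion holds because $X_1$ is continuously and densely embedded in $\mathbb R^n\times AC^1$. □

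## 7. UNIFORM INTEGRABILITY OF THE JACOBIANS

In this section $M$ is compact, so that $\psi$ is Lipschitz. The parameter $\epsilon$ runs through $1,\frac12,\frac13,\dots$, and no constant depends on it.

Put $\Phi_\epsilon(z)=\int_a^b\psi_\epsilon(T^*z(t))\,dt$. This functional is smooth and convex. With $p=T^*z$,

$$\nabla\Phi_\epsilon(z)=T(\nabla\psi_\epsilon\circ p),\qquad\nabla^2\Phi_\epsilon(z)=\int_a^bT_t\,\nabla^2\psi_\epsilon(p(t))\,T_t^*\,dt.$$

The Hessian is nonnegative and of trace class. Let

$$D_\epsilon(z)=\det\big(\mathrm{Id}+\nabla^2\Phi_\epsilon(z)\big).$$

Denote by $\theta_1(t),\dots,\theta_n(t)$ the columns of $\nabla^2\psi_\epsilon(p(t))^{1/2}$, so that $\sum_j|\theta_j(t)|^2=\Delta\psi_\epsilon(p(t))$. The Hessian has the same nonzero eigenvalues as the integral operator with the continuous matrix kernel $\langle T_t\theta_j(t),T_{t'}\theta_{j'}(t')\rangle$. Fredholm's expansion therefore reads

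$$D_\epsilon=1+\sum_{k\ge1}\int_{\Omega_k}\Theta_{k,\epsilon}\,dt_1\dots dt_k,\qquad\Theta_{k,\epsilon}=\sum_{j_1,\dots,j_k=1}^n\operatorname{Gram}\big(T_{t_i}\theta_{j_i}(t_i)\big)_{i=1}^k. \tag{7.1}$$

Here $\Omega_k=\{a<t_1<\dots<t_k<b\}$, and Gram denotes the Gram determinant.

**Lemma 7.1.** *We have $\mathbb E\,\Theta_{k,\epsilon}\le C^k\prod_{l=1}^k\delta_l^{-H}$ on $\Omega_k$, with $C$ independent of $k$.*

*Proof.* By (5.1), $T_{t_i}=W^*\ell_i^T$. For $\mathbf j=(j_1,\dots,j_k)$, let $Y^{\mathbf j}$ be the matrix with columns $\ell_i^T\theta_{j_i}(t_i)$. Its rows are indexed by the pairs $(l,j)$ with $0\le l\le k$ and $1\le j\le n$. For a set $\mathcal I$ of $k$ such pairs, let $Y^{\mathbf j}_{\mathcal I}$ be the corresponding square submatrix, and put

$$\delta^{\mathcal I}=\prod_{(l,j)\in\mathcal I}\delta_l,\qquad V_{\mathcal I}=\sum_{\mathbf j}(\det Y^{\mathbf j}_{\mathcal I})^2.$$

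The bound $WW^*\le C\mathcal D$ and the Cauchy–Binet formula give

$$\Theta_{k,\epsilon}\le C^k\sum_{\mathcal I}\delta^{\mathcal I}V_{\mathcal I}. \tag{7.2}$$

There are at most $2^{n(k+1)}$ sets $\mathcal I$. We fix one and estimate $\mathbb EV_{\mathcal I}$ in two ways.

Define a linear map $U$ of $\mathbb R^{\mathcal I}$ as follows. For each $j$, list the coordinates $(l,j)\in\mathcal I$ with $l\ge1$ in increasing order of $l$, and replace each one except the first by its difference with the preceding one. Leave the coordinates with $l=0$ unchanged. Then $\det U=1$.

The block of $\ell_i^T\theta$ with index $l$ is $E(b-t_i)\theta$ for $l=0$, zero for $1\le l<i$, and $\theta$ for $l\ge i$. After restriction to $\mathcal I$ and application of $U$, each coordinate of $\theta$ survives at most once among the entries with $l\ge1$. Hence, in the $\ell^1$ norm,

$$\|U(\ell_i^T\theta)_{\mathcal I}\|_1\le C|\theta|. \tag{7.3}$$

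*First estimate.* By (7.3) and Hadamard's inequality, $V_{\mathcal I}\le C^k\prod_i\Delta\psi_\epsilon(p(t_i))$. Gaussian integration by parts gives

$$\mathbb E\,\Delta\psi_\epsilon(q+r\xi_0)=r^{-1}\,\mathbb E\,\xi_0\cdot\nabla\psi_\epsilon(q+r\xi_0)\le C/r.$$

By (5.2),

$$\mathbb EV_{\mathcal I}\le C^k\prod_{l=1}^k\delta_l^{-1-H}. \tag{7.4}$$

*Second estimate.* Let $\Psi(\omega)=\sum_i\psi_\epsilon(\ell_i\omega)$. Its Hessian is $\sum_{i,j}(\ell_i^T\theta_j(t_i))(\ell_i^T\theta_j(t_i))^T$. By the Cauchy–Binet formula, $V_{\mathcal I}\le\det\nabla^2_{\mathcal I}\Psi$, where the derivatives are taken in the coordinates from $\mathcal I$.

Fix the other coordinates. By (7.3), the values of $U\nabla_{\mathcal I}\Psi$ lie in an $\ell^1$ ball of radius $Ck$ in $\mathbb R^k$. The volume of this ball is $(2Ck)^k/k!\le(2eC)^k$. The gradient of a smooth convex function is injective on the set where the Hessian is nonsingular. Therefore

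$$\int_{\mathbb R^{\mathcal I}}\det\nabla^2_{\mathcal I}\Psi\,d\omega_{\mathcal I}\le C^k.$$

Under (I), the density of $\omega_{\mathcal I}$ is at most $C^k(\delta^{\mathcal I})^{-1-H}$. Thus

$$\mathbb EV_{\mathcal I}\le C^k(\delta^{\mathcal I})^{-1-H}. \tag{7.5}$$

The geometric mean of (7.4) and (7.5), with weights $\frac H{1+H}$ and $\frac1{1+H}$, gives $\delta^{\mathcal I}\,\mathbb EV_{\mathcal I}\le C^k\prod_l\delta_l^{-H}$. It remains to insert this in (7.2). □

The distributional Hessian of $\psi$ is a matrix valued Radon measure. We write it as $D^2\psi=\mathsf N\,\Delta\psi$, where $\Delta\psi$ is a nonnegative measure and $\mathsf N(q)$ is a Borel field of nonnegative symmetric matrices of trace $1$. As $\psi$ is Lipschitz, the masses of unit balls under $\Delta\psi$ are uniformly bounded.

**Lemma 7.2.** *Let $p$ be absolutely continuous on a compact interval $I$. Suppose that $\mathsf N(q)p'(t)\ne0$ for $(\Delta\psi\otimes dt)$-almost all $(q,t)$. Then the measure $\mu(Z)=\int_I\Delta\psi(Z+p(t))\,dt$ on $\mathbb R^n$ is absolutely continuous with respect to Lebesgue measure.*

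*Proof.* For $t_1<t_2$ in $I$ and every bounded Borel set $Z$,

$$\int_{t_1}^{t_2}D^2\psi(Z+p(t))\,p'(t)\,dt=\int_Z\big(\nabla\psi(q+p(t_2))-\nabla\psi(q+p(t_1))\big)\,dq.$$

Indeed, both sides are Radon measures in $Z$. They agree on a test function $\chi$, as one sees by differentiating $\int\nabla\psi(q)\chi(q-p(t))\,dq$ in $t$.

If $|Z|=0$, it follows that $D^2\psi(Z+p(t))p'(t)=0$ for a.e. $t$. Multiplying by $p'(t)$, we get

$$\int_{Z+p(t)}p'(t)\cdot\mathsf N(q)p'(t)\ \Delta\psi(dq)=0.$$

The integrand is positive almost everywhere, so $\mu(Z)=0$. □

**Theorem 7.3.** *For compact $M$, the sequence $(D_\epsilon)$ is bounded in $L^1(\gamma)$ and uniformly integrable.*

*Proof.* By Dirichlet's formula,

$$\int_{\Omega_k}\prod_{l=1}^k\delta_l^{-H}\,dt_1\dots dt_k=\frac{\big(\Gamma(1-H)(b-a)^{1-H}\big)^k}{\Gamma(1+k(1-H))}.$$

With Lemma 7.1, this proves boundedness in $L^1(\gamma)$. It also shows that, up to an error which is arbitrarily small in $L^1(\gamma)$ uniformly in $\epsilon$, we may keep finitely many $k$ in (7.1) and replace each $\Omega_k$ by a compact subset.

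Such a subset is covered by finitely many products $I_1\times\dots\times I_k$ of pairwise disjoint compact intervals in $(a,b)$. By Hadamard's inequality, $\Theta_{k,\epsilon}\le C^k\prod_i\Delta\psi_\epsilon(p(t_i))$. It is therefore enough to prove that

$$\Xi_\epsilon=\prod_{i=1}^k\int_{I_i}\Delta\psi_\epsilon(p(t))\,dt$$

converges in $L^1(\gamma)$.

For $t<b$, the vector $(T^*\xi)'(t)$ is a continuous linear function of $\xi\in X_0$, by (2.1). This function maps $\mathcal V$ onto $\mathbb R^n$, by (2.2). So for a.e. $t$ the Gaussian vector $p'(t)$ is nondegenerate, and for each $q$ the event $\mathsf N(q)p'(t)=0$ has probability zero. By Fubini's theorem, $p$ almost surely satisfies the hypothesis of Lemma 7.2.

Choose smooth functions $\chi_i$ with disjoint compact supports in $(a,b)$ and with $\chi_i=1$ on $I_i$. For $\eta\in(\mathbb R^n)^k$ put $h_\eta=(0,R\sum_i\chi_i\eta_i)\in\mathcal V$. If $\eta$ is a sufficiently small multiple of a standard Gaussian vector, the covariance of $h_\eta$ is dominated by that of $\gamma$. So $\gamma$ is the law of $\tilde z+h_\eta$ with $\tilde z$ independent of $\eta$.

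Put $\tilde p=T^*\tilde z$. On $I_i$ we have $p=\tilde p+\eta_i$ and $p'=\tilde p'$. Hence

$$\Xi_\epsilon=\prod_i(\rho_\epsilon*\mu_i)(\eta_i),\qquad\mu_i(Z)=\int_{I_i}\Delta\psi(Z+\tilde p(t))\,dt.$$

For almost every $\tilde z$ the measures $\mu_i$ have densities, by Lemma 7.2. Their masses on unit balls are bounded by a deterministic constant. Consequently $\rho_\epsilon*\mu_i$ converges in $L^1$ with respect to the law of $\eta_i$, and its norm there is bounded by a deterministic constant.

The $\eta_i$ are independent, so the same is true of the product, conditionally on $\tilde z$. Dominated convergence in $\tilde z$ shows that $(\Xi_\epsilon)$ is a Cauchy sequence in $L^1(\gamma)$. □

## 8. BOUNDED VARIATION AND FINITENESS OF SWITCHINGS

We consider two cases.

**(A)** $M$ is arbitrary, $d_0\in\mathcal H$ and $H=\frac12$.

**(B)** $M$ is discrete or a product, $\frac12\le s<1$, $d_0\in X_s$ and $H=s+\frac18(1-s)^2$.

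In case (A), all vectors $Tf$ belong to $\mathcal V$. In case (B) this requires some regularity of $f$, which the next lemma provides. Put $\beta=\frac12(1+s)$.

**Lemma 8.1.** *Assume (B), and fix a unit vector $\theta$ and $C_1>0$. There is $Y\in L^1(\gamma)$ such that, for $\gamma$-almost every $d$, all the functions*

$$q=\theta\cdot T^*(d-h)-\lambda,\qquad\|h\|_{X_\beta}\le C_1,\quad|\lambda|<C_1,$$

*satisfy*

$$\int_a^{b-\tau}\big|\mathbf 1_{\{q>0\}}(t+\tau)-\mathbf 1_{\{q>0\}}(t)\big|\,dt\le Y(d)\,\tau^s,\qquad0<\tau<b-a.$$

*Proof. Step 1: occupation times.* Put $G=\theta\cdot T^*d$ and $\eta=H-s$. By Lemma 2.1 and Taylor's formula, there is a bounded set $\mathcal P_0\subset\mathcal P$ with the following property. For each $q$ and each interval of length at most $l$, there is $\pi\in\mathcal P_0$ such that

$$|G-q-\pi|\le Cl^{1+\beta}\quad\text{on that interval.} \tag{8.1}$$

For $j\ge0$, the set $\mathcal P_0$ has a $2^{-j}$-net with at most $C2^{j\dim\mathcal P}$ elements. Apply Lemma 5.2 to this net multiplied by $\theta$, with $\Sigma=\theta^\perp$ and $r=2^{1-j}$. The resulting variables $\vartheta_j$ have $L^k(\gamma)$ norms at most $C_k(1+j)2^{-j/(1+H)}$. Since $\frac{1-\eta}{1+s}<\frac1{1+H}$, the variable

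$$Y_1=C\Big(1+\sum_j2^{j(1-\eta)/(1+s)}\vartheta_j\Big)$$

has all moments, and

$$\big|\{|G-\pi|\le r\}\big|\le Y_1r^{(1-\eta)/(1+s)}\quad\text{for all }r>0,\ \pi\in\mathcal P_0. \tag{8.2}$$

*Step 2: critical points near level zero.* By Lemma 2.1, $q$ is the sum of an element of $\mathcal P$ and a function whose derivative has $s$-Hölder constant at most $Y_2=C(1+\|d\|_{X_s})$. We take $Y_2\ge1$. Split $[a,b]$ into at most $\dim\mathcal P$ intervals on which the first summand is convex or concave. Let $I$ be the interior of one on which it is convex. Then

$$q'(t_2)\ge q'(t_1)-Y_2(t_2-t_1)^s\quad\text{for }t_1<t_2\text{ in }I. \tag{8.3}$$

Fix $0<\delta\le b-a$ and put

$$P=\{t\in I:\ q'(t)=0,\ |q(t)|\le Y_2\delta^{1+s}\}.$$

Let $\mathsf n(l)$ be the largest cardinality of a subset of $P$ with mutual distances at least $l$. If $t_1,t_2\in P$ and $t_2-t_1\ge\delta$, then (8.3), used at both ends, gives $|q'|\le Y_2(t_2-t_1)^s$ on $[t_1,t_2]$. Hence

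$$|q|\le2Y_2(t_2-t_1)^{1+s}\quad\text{on }[t_1,t_2]. \tag{8.4}$$

Put $\varrho=\frac{1+s}{1+\beta}<1$ and let $\delta\le l\le1$. Consider an $l$-separated subset of $P$ lying in an interval of length $2l^\varrho$. Let $r=2^il$ with $i\ge0$. By (8.1) and (8.4), all gaps between consecutive points that have length in $[r,2r)$ lie in one set $\{|G-\pi|\le CY_2r^{1+s}\}$ with $\pi\in\mathcal P_0$. By (8.2) there are at most $CY_1Y_2r^{-\eta}$ such gaps.

We sum over $i$ and cover $P$ by $\mathsf n(l^\varrho)$ intervals of length $2l^\varrho$. This gives

$$\mathsf n(l)\le Y_3\,l^{-\eta}\,\mathsf n(l^\varrho),\qquad Y_3=2+CY_1Y_2.$$

For $\delta\le l\le l_0:=Y_3^{-1/\eta}$ we obtain $\mathsf n(l)\le l^{-2\eta}\mathsf n(l^\varrho)$. For $l>l_0$ we have trivially $\mathsf n(l)\le C/l_0$. We iterate, starting from $l=\delta$, until $l_0$ is exceeded. Since

$$\frac{2\eta}{1-\varrho}=\frac{(1-s)(3+s)}4\le1-s,$$

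the result is

$$\mathsf n(\delta)\le CY_3^{1/\eta}\delta^{s-1}. \tag{8.5}$$

*Step 3: positive excursions.* With at most two exceptions, $q$ vanishes at both ends of each component of $\{q>0\}\cap I$. If such a component has length in $(\delta/2,\delta]$, then a maximum point of $q$ in it belongs to $P$, by (8.3). The maximum points of every third such component are $\delta$-separated. So there are at most $3\mathsf n(\delta)$ such components.

A component of length $l$ contributes at most $2\min\{\tau,l\}$ to the integral in the lemma. Summing (8.5) over $\delta=2^{-j}(b-a)$, we see that $I$ contributes at most $CY_3^{1/\eta}\tau^s$.

On an interval of concavity the same argument applies to $\varepsilon-q$ for small $\varepsilon>0$. We then use $\mathbf 1_{\{q>0\}}=1-\lim_{\varepsilon\downarrow0}\mathbf 1_{\{\varepsilon-q>0\}}$. The endpoints of the intervals contribute at most $C\tau$. Thus $Y=CY_3^{1/\eta}$ has the required properties. □

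Suppose for the moment that $M$ is compact. The map $z\mapsto z+Q_N\nabla\Phi_\epsilon(z)$ preserves each translate of $\mathcal H_N$. On it, the map is the gradient of a smooth strongly convex function, hence a diffeomorphism. Write its inverse as $d\mapsto d-h(d)$. Then

$$h(d)=Q_NTf,\qquad f=\nabla\psi_\epsilon\circ T^*(d-h(d)). \tag{8.6}$$

**Lemma 8.2.** *Let $M$ be compact and assume (A) or (B). Then $\mathbb E\|h\|_{\mathcal V}^2\le C_0$, with $C_0$ independent of $N$ and $\epsilon$.*

*Proof.* We have $\|f\|_\infty\le C$ and $\|h\|_{\mathcal V}\le\|Tf\|_{\mathcal V}$. In case (A), $\mathcal V=\mathbb R^n\times AC^2$, and the assertion follows from (2.1).

Assume (B). The derivative of a partial cosine sum of $Sf$ is a partial sine sum of $(Sf)'$. By M. Riesz's theorem these sums are bounded in $L^{1/(1-\beta)}$. Hence $\|h\|_{X_\beta}\le C$.

There is a finite measure $\mathfrak m$ on pairs $(\theta,\lambda)$, carried by finitely many unit vectors $\theta$ and a bounded set of numbers $\lambda$, such that

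$$|\nabla\psi(q_1)-\nabla\psi(q_2)|\le\int\big|\mathbf 1_{\{\theta\cdot q_1>\lambda\}}-\mathbf 1_{\{\theta\cdot q_2>\lambda\}}\big|\,d\mathfrak m \tag{8.7}$$

for $q_1,q_2$ outside a null set. If $M$ is finite, this holds because $\nabla\psi$ is constant on the cells of a finite arrangement of hyperplanes. If $M$ is a product, then $\psi(q)=\sum_i\psi^i(B_i\cdot q)$, where the $B_i$ are the columns of $B$ and each $\psi^i$ is convex on $\mathbb R$. The measures $(\psi^i)''$ are finite and compactly supported, and they provide $\mathfrak m$.

The function $\nabla\psi_\epsilon$ is an average of translates of $\nabla\psi$, and each translation changes $\lambda$ in (8.7) by at most $1$. Lemma 8.1 therefore yields

$$\int_a^{b-\tau}|f(t+\tau)-f(t)|\,dt\le Y\tau^s,$$

with $Y\in L^1(\gamma)$ independent of $N$ and $\epsilon$. By (2.1), the bounded function $x'=(Sf)'$ satisfies the same estimate with $C(1+Y)$ in place of $Y$. Using the Slobodeckij norm and the inequality $s>2H-1$, we get

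$$\|Tf\|_{\mathcal V}^2\le C+C\int_0^{b-a}\tau^{-2H}\int_a^{b-\tau}|x'(t+\tau)-x'(t)|^2\,dt\,d\tau\le C(1+Y).\qquad\square$$

**Theorem 8.3.** *Let $M$ be nonempty and closed, let $\sigma>0$, and assume (A) or (B). Then the image $\nu$ of $\gamma$ under $d\mapsto z_d$ is absolutely continuous with respect to $\gamma$.*

*Proof.* When $d$ ranges over a ball of $\mathcal H$, all the sets $\Pi(p_d(t))$ lie in one closed cube. Intersecting $M$ with this cube changes neither these sets nor, by (3.2), the points $z_d$. It also preserves (A) and (B). Since countably many balls cover $\mathcal H$, we may assume that $M$ is compact.

Let $F$ be bounded and continuous on $\mathcal H$. By the min–max principle, the Jacobian determinant of $z\mapsto z+Q_N\nabla\Phi_\epsilon(z)$ along $\mathcal H_N$ is at most $D_\epsilon(z)$. The substitution $z=d-h(d)$ on each translate of $\mathcal H_N$ gives

$$\int e^FD_\epsilon\,d\gamma\ge\mathbb E\exp\Big(F(d-h)+\langle Q_N(d-d_0),h\rangle_{\mathcal V}-\tfrac12\|h\|_{\mathcal V}^2\Big).$$

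The derivative of $h$ along $\mathcal H_N$ is $\mathrm{Id}-(\mathrm{Id}+Q_N\nabla^2\Phi_\epsilon Q_N)^{-1}$, which lies between $0$ and $\mathrm{Id}$. Gaussian integration by parts gives

$$\mathbb E\langle Q_N(d-d_0),h\rangle_{\mathcal V}=\mathbb E\operatorname{div}h\ge0.$$

By Jensen's inequality and Lemma 8.2,

$$\mathbb E\,F(d-h)\le\tfrac12C_0+\log\int e^FD_\epsilon\,d\gamma. \tag{8.8}$$

Put $z_d^\epsilon=(\mathrm{Id}+\nabla\Phi_\epsilon)^{-1}d$. This resolvent is $1$-Lipschitz, so (8.6) gives $\|d-h-z_d^\epsilon\|\le\|(\mathrm{Id}-Q_N)Tf\|$. The right side tends to $0$ as $N\to\infty$, because $T$ is compact and $\|f\|_\infty\le C$. By strong convexity, $\|z_d^\epsilon-z_d\|^2\le2\sup|\Phi_\epsilon-\Phi|\le C\epsilon$. Thus (8.8) implies

$$\int F\,d\nu\le\tfrac12C_0+\log\sup_\epsilon\int e^FD_\epsilon\,d\gamma. \tag{8.9}$$

Let $Z$ be compact with $\gamma(Z)=0$, and let $\lambda>0$. Apply (8.9) to $F_i=\lambda\max\{0,1-i\operatorname{dist}(\cdot,Z)\}$. The $\gamma$-measure of $\{F_i>0\}$ tends to $0$ as $i\to\infty$. By Theorem 7.3 we obtain

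$$\lambda\,\nu(Z)\le\tfrac12C_0+\log\sup_\epsilon\int D_\epsilon\,d\gamma<\infty.$$

As $\lambda$ is arbitrary, $\nu(Z)=0$. The inner regularity of $\nu$ completes the proof. □

We can now prove the main result.

**Theorem 8.4.** *Let $\alpha\in(0,1]$ and let $M$ be nonempty and closed. Let $X$ be $\mathcal H$, or $X_s$ with $0\le s<\frac12$. If $M$ is discrete or a product, $X$ may be any $X_s$ with $0\le s<1$. Then almost every target in $X$ is stable, and for each stable target the following hold.*

1. *Problem (1.1)–(1.2) has a solution $v_*$, and the solutions are characterized by (3.3).*
2. *The input $Bv_*$ is the same for all solutions and agrees a.e. with a function of bounded variation. If $B$ is injective, then $v_*$ itself is unique and has bounded variation.*
3. *There is $K$ such that $\|Bv-Bv_*\|_{L^1}^2\le4K(J(v)-J(v_*))$ for all $v\in L^2_M$.*
4. *If $M$ is discrete, some solution is piecewise constant with finitely many switchings.*

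*Proof.* Use case (A) if $X=\mathcal H$ or $s<\frac12$, and case (B) otherwise. For every $d_0\in X$, Lemma 5.3 and Theorem 8.3 give $\nu(\mathcal Z)=1$. This means that $\gamma$-almost every target is stable. By (P), stable targets are prevalent in $X$. Assertions 1–4 follow from Lemma 3.1 and Theorems 3.2 and 4.1. □

**Remark 8.5.** The amplitude $\sigma$ is arbitrary. Thus every target in $\mathcal H$ becomes stable with probability one after an arbitrarily small perturbation $\sigma\xi$ with $H=\frac12$.

**Remark 8.6.** Let $B$ be injective and let $M$ be discrete with at least two points. By Theorems 8.4 and 6.2, for $s\in[0,1]$ an optimal control with finitely many switchings exists for almost every target in $X_s$ if and only if $s<1$. For a general closed $M$ and $\frac12\le s<1$ we have proved that regular targets are prevalent in $X_s$. We do not know whether stable targets are.

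## 9. CONDITIONAL GRADIENT METHOD

The following scheme is the generalized conditional gradient method. Each step needs only a pointwise choice of a nearest point of $M$ and the minimization of a quadratic function on a segment. The convergence proof follows the mechanism of [14]. Theorem 8.4 supplies its hypothesis for almost every target in the spaces listed there.

Take $v_0\in L^2_M$ and put $z_1=d-TBv_0$, $r_1=\frac12\|v_0\|^2$. For $k\ge1$ choose a measurable $v_k$ with $v_k(t)\in\Pi(T^*z_k(t))$, and put $\hat z_k=d-TBv_k$. Let $(z_{k+1},r_{k+1})$ minimize $\frac12\|z\|^2+r$ on the segment joining $(z_k,r_k)$ to $(\hat z_k,\frac12\|v_k\|^2)$.

**Theorem 9.1.** *If $d$ is stable, then for every $v_0\in L^2_M$ there are $C>0$ and $\kappa\in(0,1)$ such that*

$$J(v_k)-J_*+\|Bv_k-f_d\|_{L^1}^2\le C\kappa^k,\qquad k=1,2,\dots$$

*Proof.* Put

$$\varepsilon_k=\tfrac12\|z_k\|^2+r_k-J_*,\qquad g_k=\tfrac12\|z_k\|^2+r_k-\Lambda(z_k).$$

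Every pair $(z,r)=(d-TBv,\frac12\|v\|^2)$ with $v\in L^2_M$ satisfies $\langle z_d,z\rangle+r\ge\langle z_d,d\rangle-\Phi(z_d)$. So does the convex combination $(z_k,r_k)$, and hence $\varepsilon_k\ge0$. The strong concavity of $\Lambda$ gives

$$g_k\ge\varepsilon_k+\tfrac12\|z_k-z_d\|^2.$$

Let $C_T=\max_t\|T_t\|$ and $K_1=1+KC_T^2$. Since $Bv_k(t)\in\partial\psi(T^*z_k(t))$, condition (4.1) gives $\|Bv_k-f_d\|_{L^1}\le KC_T\|z_k-z_d\|$. Therefore $\|\hat z_k-z_k\|\le K_1\|z_k-z_d\|$, and $\frac12\|\hat z_k-z_k\|^2\le K_1^2g_k$.

The derivative of $\frac12\|z\|^2+r$ along the segment, at its initial point, is $-g_k$. Thus

$$\varepsilon_{k+1}\le\varepsilon_k-\lambda g_k+\lambda^2K_1^2g_k,\qquad\lambda\in[0,1].$$

With $\lambda=1/(2K_1^2)$ we get $\varepsilon_{k+1}\le\varepsilon_k-g_k/(4K_1^2)$. It follows that $\varepsilon_{k+1}\le\kappa\varepsilon_k$ with $\kappa=1-1/(4K_1^2)$, and that $g_k\le4K_1^2\varepsilon_k$. Finally, by (3.1),

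$$J(v_k)-J_*\le J(v_k)-\Lambda(z_k)=\tfrac12\|\hat z_k-z_k\|^2\le4K_1^4\varepsilon_k.$$

The bound for $Bv_k-f_d$ follows from (4.2). □
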